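# Optimal quadrature formulas with too few nodes, and ridge approximation of radial functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal Q_p(m,n)$ be the least error of a quadrature formula with $n\le m$ free nodes on the $L^p$-unit ball of trigonometric polynomials of degree $m$. The measure is normalized, $1<p<\infty$, and $q=p/(p-1)$. We prove that optimal formulas always exist and have positive weights, which answers a question of Oskolkov for these $p$. We also prove that

$$\mathcal Q_p(m,n)^q=1-\frac n{m+1}+\Big(\frac1{4\pi^2}+o(1)\Big)\frac{\ln^2\nu}{m+1},\qquad \nu:=\min(n,m+1-n)\to\infty .$$

The optimal nodes are far from equidistributed. If $n/m\to\alpha\in(0,1)$, then for each $\varepsilon>0$ all but $O(n^\varepsilon)$ of them lie on one arc of relative length $n/(m+1)$.

As applications, we find two-term asymptotics of two sharp $L^2$ constants. One compares ridge and polynomial approximation of radial functions in the disc. The other is the constant in the Borwein–Erdélyi inequality for exponential sums with real frequencies.

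*Math. Subject Classification:* 41A55, 41A44, 41A63, 47B35.

*Keywords and Phrases:* Optimal Quadrature Formulas, Ridge Approximation, Toeplitz Operators, Exponential Sums.

## 1 Introduction

Let $\mathcal T_m$ be the space of real trigonometric polynomials of degree at most $m$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$. The norms $\|\cdot\|_p$, the measure $|E|$ of a set, and integrals written without a differential refer to $d\vartheta/2\pi$. Fix $1<p<\infty$ and put $q=p/(p-1)$.

A *quadrature formula* is a functional $\mu(T)=\sum_1^nw_jT(\vartheta_j)$ with real weights. Put

$$\operatorname{err}(\mu):=\sup\Big\{\Big|\int T-\mu(T)\Big|:\ T\in\mathcal T_m,\ \|T\|_p\le1\Big\},\qquad \mathcal Q_p(m,n):=\inf_\mu\operatorname{err}(\mu).$$

A formula attaining the infimum is *optimal*. For $n>m$ the rectangle rule has no error, so we assume $1\le n\le m$ and write

$$N:=m+1,\qquad s:=N-n,\qquad \nu:=\min(n,s),\qquad L:=\ln\nu .$$

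Oskolkov [1] was led to this problem by ridge approximation; his $\mathcal Q(m,n)(L^p)$ equals $(2\pi)^{1/q}\mathcal Q_p(m,n)$. For $f\in L^2(\mathbb B^2)$, where $\mathbb B^2$ is the unit disc, let $\mathcal{NRA}_n(f)$ be the distance from $f$ to the sums $\sum_1^nF_j(\mathbf x\cdot\boldsymbol\xi_j)$ of square integrable planar waves. Let $\mathcal{PA}_k(f)$ be the distance to algebraic polynomials of degree at most $k$. From a lower bound for $\mathcal Q_2$, he deduced that

$$\mathcal{PA}_{3n}(f)\le c_0\,\mathcal{NRA}_n(f)\quad\text{for radial } f. \tag{1}$$

In [1, Section 4] he asked whether optimal formulas exist. The obstacle is that, along a minimizing sequence, nodes may collide and weights may grow, so that derivatives appear in the limit. He solved the case $m=n=p=2$ and found that the two optimal nodes are *not* antipodal. Our aim is to settle the existence question and to describe what becomes of this example for large $m$ and $n$.

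**Theorem 1** *Let $1<p<\infty$ and $1\le n\le m$. An optimal formula exists. Every optimal formula has $n$ distinct nodes and positive weights. Moreover, no formula $\sum_1^n\big(a_jT(\vartheta_j)+b_jT'(\vartheta_j)\big)$ has error smaller than $\mathcal Q_p(m,n)$.*

Define $\Delta=\Delta_p(m,n)$ by

$$N\,\mathcal Q_p(m,n)^q=s+\Delta .$$

**Theorem 2** *Let $1<p<\infty$. Then $\Delta\ge0$, and uniformly in $m,n$,*

$$\Delta=\Big(\frac1{4\pi^2}+o(1)\Big)\ln^2\nu,\qquad \nu\to\infty .$$

**Theorem 3** *Let $1<p<\infty$, $\varepsilon>0$ and $\nu\ge\nu_0(p,\varepsilon)$. For every optimal formula there is an arc $\Gamma$ with $|\Gamma|=n/N$ such that, for all arcs $I$,*

$$\big|\,\#\{j:\vartheta_j\in I\}-N|I\cap\Gamma|\,\big|\le\nu^\varepsilon+C\ln n .$$

Here and below, $c$ and $C$ denote positive constants depending at most on $p$, unless indicated otherwise. Theorem 3 says that *an optimal formula samples one arc at the density needed for exact integration, and essentially ignores the rest of the circle*.

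Let $l_m$ be the orthonormal Legendre polynomials on $(0,1)$, and $u_k$ the Chebyshev polynomials of the second kind.

**Corollary 1** *For $k\ge2n-2$, the largest $c(n,k)$ such that $\mathcal{NRA}_n(f)\ge c(n,k)\mathcal{PA}_k(f)$ for all radial $f\in L^2(\mathbb B^2)$ is $\mathcal Q_2(\lfloor k/2\rfloor+1,n)$. In particular,*

$$c(n,3n)^2=\frac13+(1+o(1))\frac{\ln^2n}{6\pi^2n},$$

*and the least absolute constant in (1) is $c_0=\sqrt3$.*

*For $n\le m$, the function $l_m(|\mathbf x|^2)$ has a best approximation by $n$ planar waves. Each best approximation is a combination of the $u_{2m}(\mathbf x\cdot\boldsymbol\xi_j)$ with coefficients of one sign. The doubled polar angles of the $\boldsymbol\xi_j$ are the nodes of an optimal formula for $p=2$.*

Thus, when $n/m\to\alpha\in(0,1)$, the optimal wave vectors for this radial polynomial, taken up to sign, asymptotically fill a single sector of opening $\pi\alpha$.

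**Corollary 2** *Let $\mathcal B_n$ be the least constant such that $|f(0)|^2\le\mathcal B_n\int_{-1}^1|f(t)|^2dt$ for all $f(t)=\sum_1^na_je^{i\lambda_jt}$ with $a_j\in\mathbb C$, $\lambda_j\in\mathbb R$. Then*

$$\mathcal B_n=n-\Big(\frac1{4\pi^2}+o(1)\Big)\ln^2n .$$

Let us compare these statements with earlier work. The Appendix of [1] gives $\mathcal Q_2^2\ge\frac12(1-\frac{n+1}m)$, and the quadrature method for radial and harmonic functions is developed further in [2]. Borwein and Erdélyi [3] proved $\mathcal B_n\le n$, even for complex frequencies; see also [4, Lemma 12.5]. Lower bounds of the form $cn$ are given in [4, Section 7].

We do not regard the inequality $\Delta\ge0$ as new. For $p=2$ it is the discrete form of the Borwein–Erdélyi bound, and it is closely related to Vybíral's inequality [5]. To our knowledge, the existence theorem, the second term and the distribution of the nodes are new. The last two are linked: the first term cannot distinguish one arc from several, and Theorem 3 rests on the exact value $1/4\pi^2$.

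Section 2 proves Theorem 1. Section 3 constructs good formulas. Sections 4 and 5 contain the lower estimate and the proof of Theorem 3, and Section 6 deduces the corollaries.

## 2 Existence of optimal formulas

Call a real function $\sigma\in L^q$ a *kernel* of $\mu$ if

$$\int T-\mu(T)=\int\sigma T,\qquad T\in\mathcal T_m .$$

By the Hahn–Banach theorem, $\operatorname{err}(\mu)$ is the minimum of $\|\sigma\|_q$ over all kernels.

As in the theory of monosplines [6], we use test functions with double zeros. Collisions of nodes will be excluded by an integration by parts in the manner of Pohozaev's identity.

**1. An auxiliary extremal problem.** Put $S_y(\vartheta)=\sin^2\frac{\vartheta-y}2$ and $K_y(\vartheta)=\cot\frac{\vartheta-y}2$. For $\Theta=(\vartheta_1,\dots,\vartheta_n)\in\mathbb T^n$, with repetitions allowed, let $\Omega_\Theta=\prod_jS_{\vartheta_j}$ and

$$\Phi(\Theta):=\max\{\mathcal J(\Omega_\Theta W):\ W\in\mathcal T_{m-n},\ W\ge0\},\qquad \mathcal J(T):=q\int\Big(T-\frac{|T|^p}p\Big).$$

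The functional $\mathcal J$ is strictly concave and continuously differentiable. By compactness, $\|\Omega_\Theta W\|_p\ge c(m,p)\|W\|_\infty$. Hence the maximizer $W_\Theta$ exists and is unique, and both $W_\Theta$ and $\Phi$ are continuous in $\Theta$. Also $W_\Theta\neq0$, because $\mathcal J(\epsilon\Omega_\Theta)>0$ for small $\epsilon>0$.

Varying a scalar factor in $T_\Theta:=\Omega_\Theta W_\Theta$ gives $\int T_\Theta=\int T_\Theta^p=\Phi(\Theta)$. Therefore every linear functional $\mu$ with $\mu(T_\Theta)=0$ satisfies

$$\operatorname{err}(\mu)^q\ge\Phi(\Theta). \tag{2}$$

This covers all formulas with nodes $\Theta$, including those that use first derivatives.

**2. Conditions at a minimum.** Let $\Theta$ be any minimizer of $\Phi$ on $\mathbb T^n$. Drop the subscript $\Theta$, and put $\lambda(F):=\int(1-T^{p-1})F$. The maximality of $W$ gives

$$\lambda(T)=0,\qquad \lambda(\Omega V)\le0\quad\text{for } V\in\mathcal T_{m-n},\ V\ge0. \tag{3}$$

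Suppose that $\Theta_\epsilon\to\Theta$ as $\epsilon\downarrow0$, and that the corresponding polynomials satisfy $\Omega_\epsilon=\Omega+\epsilon\dot\Omega+o(\epsilon)$. Then

$$0\le\Phi(\Theta_\epsilon)-\Phi(\Theta)\le\mathcal J(\Omega_\epsilon W_\epsilon)-\mathcal J(\Omega W_\epsilon)=q\epsilon\,\lambda(\dot\Omega W)+o(\epsilon),$$

so that

$$\lambda(\dot\Omega W)\ge0. \tag{4}$$

Let $y$ be a real zero of $T$. Its order $r_y$ is even. Both $TK_y$ and $T/S_y$ belong to $\mathcal T_m$, and $\lambda(TK_y)=0$. Indeed, if $y$ is a node, move it in both directions and use (4). Otherwise $S_y$ divides $W$, and by (3) the function $\epsilon\mapsto\lambda(TS_{y+\epsilon}/S_y)$ has a maximum at $0$.

It follows that

$$\lambda(F)=0\quad\text{if }F\in\mathcal T_m\text{ vanishes to order at least }r_y-1\text{ at every real zero }y\text{ of }T. \tag{5}$$

To see this, subtract from $F$ a combination of the $TK_y$ so that the orders become at least $r_y$. The difference equals $\Omega V$, where $|V|\le AW$ for some $A$. Now apply (3) to $AW\pm V$.

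**3. The sign identity.** The polynomial $(TK_y)'-\frac{r_y-1}2T/S_y$ satisfies the condition in (5). Since $K_y'=-1/(2S_y)$, integration by parts gives

$$\lambda\big((TK_y)'\big)=-\int\Big(\frac1p(T^p)'K_y+T^pK_y'\Big)=\frac1{2q}\int\frac{T^p}{S_y}.$$

Consequently,

$$(r_y-1)\,\lambda(T/S_y)=\frac1q\int\frac{T^p}{S_y}>0. \tag{6}$$

If $W(y)=0$, then (6) contradicts (3) with $V=W/S_y$. If $y$ is a repeated node, replace two of its copies by $y\pm a$. This turns $S_y^2$ into $(S_y-\epsilon)^2$, where $\epsilon=\sin^2(a/2)$. Then $\dot\Omega=-2\Omega/S_y$, and (6) contradicts (4).

So the nodes are distinct, they are the only real zeros of $T$, and each is a double zero. By (5), $\lambda$ coincides on $\mathcal T_m$ with a quadrature formula with nodes $\Theta$. By (6), its weights are positive. It has the kernel $T^{p-1}$, and $\|T^{p-1}\|_q^q=\Phi(\Theta)$. Together with (2), this shows that $\lambda$ is optimal, that $\mathcal Q_p^q=\min\Phi$, and that first derivatives do not help.

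Finally, let $\mu$ be any optimal formula. By (2), its nodes minimize $\Phi$. Its kernel $\sigma$ of least norm satisfies $\int\sigma T=\int T=\|\sigma\|_q\|T\|_p$. Equality in Hölder's inequality forces

$$\sigma=T^{p-1}\ge0, \tag{7}$$

so $\mu=\lambda$. Theorem 1 is proved.

## 3 Construction of formulas on an arc

**Lemma 1** *For large $\nu$ there is a formula $\mu$ with at most $n$ nodes and positive weights, supported on an arc of measure at most $n/N$, such that*

$$N\operatorname{err}(\mu)^q\le s+\frac{L^2}{4\pi^2}+CL .$$

We use the Aleksandrov–Clark measures (cf. [7]) of a function that is unimodular on the arc and small away from it. We also need the following fact, obtained by testing with Fejér kernels. If a positive measure $\kappa$ satisfies $\kappa(T)=\int T$ on $\mathcal T_m$, then

$$\kappa(I)\le C/N\quad\text{for every arc }I\text{ of length }1/N. \tag{8}$$

Let $G$ be a closed arc with $N|G|=n-L^2/4\pi^2-C_0L$, where the absolute constant $C_0$ is chosen below. Let $E=\mathbb T\setminus G$. For large $\nu$, the smaller of $N|G|$ and $N|E|$ lies in $[\nu/2,2\nu]$. Put $x(\vartheta)=N\operatorname{dist}(\vartheta,\partial G)$ and

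$$\psi:=0\ \text{ on }G,\qquad \psi:=\tfrac12\ln^+x+\tfrac12\ln^+(x/\nu)\ \text{ on }E,$$

$$B(z):=z^N\exp\Big(-\frac1{2\pi}\int_0^{2\pi}\frac{e^{i\varphi}+z}{e^{i\varphi}-z}\,\psi(\varphi)\,d\varphi\Big).$$

Since $\psi$ is Lipschitz, $B$ is continuous in the closed disc, and $|B|=e^{-\psi}$ on the circle.

For $|\alpha|=1$, the function $\operatorname{Re}\frac{\alpha+B}{\alpha-B}$ is the Poisson integral of a positive measure $\kappa_\alpha$. As $\frac{\alpha+B}{\alpha-B}=1+O(z^N)$, we have $\kappa_\alpha(T)=\int T$ on $\mathcal T_m$. Off the set $\{B=\alpha\}$, this measure has the density

$$\sigma_\alpha=\frac{1-|B|^2}{|\alpha-B|^2},$$

which vanishes on $G$. We take $\mu:=\kappa_\alpha|_G$.

**1. The number of nodes.** On $G$,

$$\frac d{d\vartheta}\arg B=N+\frac1{2\pi}\int_E\frac{\psi(\varphi)\,d\varphi}{2S_\varphi(\vartheta)}>0.$$

So the number of solutions of $B=\alpha$ in $G$ is at most

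$$1+N|G|+\frac1{4\pi^2}\int_E\psi(\varphi)k(\varphi)\,d\varphi,\qquad k(\varphi):=\int_G\frac{d\vartheta}{2S_\varphi(\vartheta)} .$$

If $\varphi$ divides $E$ into arcs of lengths $d\le d'$, then $k=\cot\frac d2+\cot\frac{d'}2\le\frac2d+\frac2{d'}$. The part $x\le\nu$ of the integral is therefore at most

$$2\int_1^\nu\frac{\ln x}2\Big(\frac2x+\frac C\nu\Big)dx\le L^2+CL .$$

The part $x>\nu$ is $O(L)$. If $E$ is the shorter arc, this follows from the same bound, since $x\le2\pi\nu$ on $E$. If $G$ is shorter, use $k\,d\varphi\le C\nu x^{-2}dx$. These constants do not depend on $C_0$. Hence, for a suitable $C_0$, the formula $\mu$ has at most $n$ nodes for every $\alpha$.

**2. The error.** The error functional is $\kappa_\alpha|_E$. On $E_1:=E\cap\{x>4\}$ we have $|B|\le\frac12$, so $\frac13\le\sigma_\alpha\le3$ and $|\sigma_\alpha-1|\le C|B|$. The mean of $\sigma_\alpha$ over $\alpha$ is $1$. By Taylor's formula, the mean of $\sigma_\alpha^q$ is at most $1+C|B|^2$. Since $\int_{E_1}|B|^2\le CL/N$, we can fix $\alpha$ such that

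$$\int_{E_1}\sigma_\alpha^q\le|E|+CL/N .$$

By (8), $\kappa_\alpha|_{E\setminus E_1}$ has mass at most $C/N$. Convolve it with the de la Vallée Poussin kernel of degree $2N-1$, which reproduces $\mathcal T_m$ and is bounded by $CN(1+N|\vartheta|)^{-2}$. The result $g$ satisfies $|g|\le C(1+x)^{-2}$.

Then $\sigma_\alpha1_{E_1}+g$ is a kernel of $\mu$. Both summands are bounded and $\|g\|_1\le C/N$. Hence $\operatorname{err}(\mu)^q\le|E|+CL/N$, which proves Lemma 1.

## 4 Small eigenvalues of the Toeplitz operator of a formula

In this section and the next, $\mu$ is an optimal formula and $\sigma\ge0$ is its kernel (7). Thus $N\int\sigma^q=s+\Delta$. By Lemma 1, $\Delta\le L^2$ for large $\nu$.

**1. The operator.** Let $\mathcal P$ be the complex span of $1,z,\dots,z^m$, where $z=e^{i\vartheta}$. Let $P$ be the orthogonal projection of $L^2$ onto $\mathcal P$. For $v\in\mathcal P$ put

$$Mv:=P\big((1-\sigma)v\big),\qquad\text{so that}\qquad\langle Mv,v\rangle=\mu(|v|^2).$$

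By Theorem 1 and (7), $0\le M\le1$ and $\dim\ker M=s$.

Let $\phi_i$ be an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_i$. Then $\sum|\phi_i|^2\equiv N$ and $1-\lambda_i=\int\sigma|\phi_i|^2$. Jensen's inequality gives $\sum(1-\lambda_i)^q\le N\int\sigma^q$, that is,

$$\Delta\ge\sum_{\lambda_i>0}(1-\lambda_i)^q . \tag{9}$$

In particular, $\Delta\ge0$ for all $n\le m$. Our task is to find many eigenvalues that are *small but not zero*.

**2. The kernel is close to an indicator.** Put $H(\sigma)=\sigma^q-q\sigma+q-1$. Then $H(\sigma)\ge c\min(|\sigma-1|,|\sigma-1|^2)$. For a set $G$ with complement $E$, let

$$\mathcal E(G):=\int_G\sigma^q+\int_EH(\sigma).$$

Since $1+\sigma^q$ and $1+H(\sigma)$ are comparable,

$$\mathcal E(G')\le C\big(\mathcal E(G)+|G\triangle G'|\big). \tag{10}$$

**Lemma 2** *For large $\nu$ there is a union $G_*$ of at most $CL^2$ arcs such that $N\mathcal E(G_*)\le CL^2$ and $\big|N|G_*|-n\big|\le CL^2$.*

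Indeed, let $\rho=N^{-1}\sum_{\lambda_i=0}|\phi_i|^2$. Then $\rho\in\mathcal T_m$, $0\le\rho\le1$, and $\int\sigma\rho=\int\rho=s/N$. Hence

$$\int\big((1-\rho)\sigma^q+\rho H(\sigma)\big)=\Delta/N. \tag{11}$$

As $\sigma^q+H(\sigma)\ge c$, it follows that $\int\min(\rho,1-\rho)\le C\Delta/N$.

Divide $\mathbb T$ into $100N$ equal cells. By Bernstein's inequality, $\rho$ varies by less than $0.1$ on each. Let $G_*$ be the union of the cells at whose midpoints $\rho\le\frac12$. Then $\rho\le0.6$ on $G_*$ and $\rho\ge0.4$ off $G_*$. So both $\mathcal E(G_*)$ and $\|1-\rho-1_{G_*}\|_1$ are at most $C\Delta/N$. On a cell adjacent to an endpoint of $G_*$ we have $0.3\le\rho\le0.7$, so there are at most $C\Delta$ endpoints. Lemma 2 follows.

**3. The cost of a boundary.** Let $G\subset\mathbb T$ be a finite union of arcs, with complement $E$. For $0\le a<b\le L$, consider the set

$$\{\vartheta:\ e^a<N\operatorname{dist}(\vartheta,y)<e^b\}.$$

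It consists of two arcs, since $e^L/N\le\frac12$. We call it a *collar* $(y,a,b)$ of $G$ if one arc lies in $G$ and the other in $E$.

**Lemma 3** *Let $0<\eta<1$ and $\nu\ge\nu_0(p,\eta)$. Suppose that $u\ge0$ and $N\mathcal E(G)\le L^3e^u$. Let $(y_i,a_i,b_i)$ be at most $L^3$ pairwise disjoint collars of $G$, with $a_i\ge u$ and $b_i-a_i\ge L^{3/4}$. Then*

$$\Delta\ge\frac{1-\eta}{4\pi^2}\sum_i\int_{a_i}^{b_i}(t-u)\,dt .$$

The eigenvalues we shall find are of the kind counted by Landau and Widom [8] for the symbol $1_G$. We must determine how many of them stay positive when $1_G$ is replaced by $1-\sigma$.

The proof uses the following consequence of the interpolation theorem of Seip and Wallstén [9]. *For each $\eta>0$, the functions*

$$\xi\mapsto e^{-(\xi-t)^2/2-i\tau(\xi-t)},\qquad (t,\tau)\in\mathbb Z\times2\pi(1+\eta)\mathbb Z, \tag{12}$$

*form a Riesz sequence in $L^2(\mathbb R)$.* In particular, their Gram matrix is bounded below by some $c(\eta)>0$.

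Put $h=L^{2/3}$, and call a quantity *negligible* if it is $O(e^{-ch})$. A negligible quantity stays negligible after multiplication by a fixed power of $L$.

*Parameters.* For each collar $(y,a,b)$, take all points $(t,\tau)$ of the lattice in (12) such that

$$a+h\le t\le b-h,\qquad h\le2\pi\tau\le\frac{t-u}2-h. \tag{13}$$

Since $h=o(b-a)$, their number is

$$\frac{1-o(1)}{8\pi^2(1+\eta)}\int_a^b(t-u)\,dt. \tag{14}$$

For such a point put $r=e^t/N$, $\Lambda=e^{\pi\tau}$ and $\omega=L^3e^u/N$. By (13),

$$r\le e^{-h},\qquad e^{h/2}\le\Lambda\le e^{t/4},\qquad \Lambda^4\omega/r\le L^3e^{-2h}. \tag{15}$$

*Test functions.* Assume that the arc to the right of $y$ lies in $G$. In the opposite case, replace each function $f$ constructed below by $\overline{f(2y-\vartheta)}$, which has the same spectrum.

The variable

$$\zeta=2i\,\frac{e^{iy}-z}{e^{iy}+z}$$

maps the disc onto the upper half-plane, and equals $2\tan\frac{\vartheta-y}2$ on the circle. Define

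$$v^\pm:=\zeta^{-1/2}\exp\Big(-\frac12\ln^2\frac\zeta r-i\tau\ln\frac\zeta r\Big),\qquad 0\le\pm\arg\zeta\le\pi .$$

The function $v^+$ is bounded and analytic in $|z|<1$. The function $v^-$ is bounded and analytic in $1<|z|\le\infty$. They coincide on the semicircle $\zeta>0$. Let $g$ be their common value there, extended by zero to $\zeta<0$.

With $X=\ln(|\zeta|/r)$, we have on the circle

$$|v^\pm|=|\zeta|^{-1/2}e^{-X^2/2}\times\begin{cases}1,&\zeta>0,\\ e^{\pi^2/2}\Lambda^{\pm1},&\zeta<0.\end{cases} \tag{16}$$

The functions $v^\pm$ and $g$ are smooth on $\mathbb T$. Using $d\vartheta=d\zeta/(1+\zeta^2/4)$ and $\tau\le L$, we obtain

$$\|g\|_2\le C,\qquad\|g'\|_2\le CL/r,\qquad\|v^+\|_2\le C\Lambda,\qquad\|(v^+)'\|_2\le CL\Lambda/r .$$

Outside the collar, $|X|\ge h-1$. Since $\Lambda\le e^L$ and $h^2=L^{4/3}$, both the $L^2$ norm of $v^+$ and the supremum of $r^{1/2}|v^+|$ outside the collar are negligible.

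Put $v:=Pv^+$. The difference $v^+-v$ contains only frequencies $\ge N$. Hence

$$\|v^+-v\|_2\le CL\Lambda e^{-t},\qquad r^{1/2}\|v^+-v\|_\infty\le CL\Lambda e^{-t/2},$$

and both quantities are negligible. It follows that $\|1_Gv-g\|_2$ is negligible, and that

$$\|v\|_2\le C\Lambda,\qquad\|v\|_\infty\le C\Lambda r^{-1/2},\qquad\|1_Gv\|_2\le C,\qquad\|1_Gv\|_\infty\le Cr^{-1/2}. \tag{17}$$

By (16), $\|g-v^-\|_2\le C/\Lambda$. The projection $Pv^-$ is the constant value of $v^-$ at $z=\infty$, that is, at $\zeta=-2i$. This value is $O(e^{-h^2/2})$. Therefore

$$\|P(1_Gv)\|_2\ \text{ is negligible}. \tag{18}$$

*The perturbation.* Write $1-\sigma=1_G-\beta$, where $\beta=\sigma-1_E$. We split the circle into three parts and use $\mathcal E(G)\le\omega$:

- on $G$, the $L^q$ norm of $\beta$ is at most $\omega^{1/q}$;
- on $E\cap\{|\beta|\le1\}$, its $L^2$ norm is at most $C\omega^{1/2}$;
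- on $E\cap\{|\beta|>1\}$, its $L^1$ norm is at most $C\omega$.

Hölder's inequality and (17) give

$$\int|\beta||v|^2\le C\Big[\Big(\frac\omega r\Big)^{1/q}+\Lambda^2\Big(\frac\omega r\Big)^{1/2}+\Lambda^2\frac\omega r\Big], \tag{19}$$

which is negligible by (15).

For $w\in\mathcal P$ we have $\int|\beta||w|^2\le\int(1+\sigma)|w|^2\le2\|w\|_2^2$, because $M\ge0$. By the Cauchy–Schwarz inequality, $\|P(\beta v)\|_2^2\le2\int|\beta||v|^2$. With (18), this shows that $\|Mv\|_2$ is negligible.

The map $f\mapsto z^m\bar f$ preserves moduli, and commutes with $P$ and with multiplication by real functions. So the pair $(z^m\bar v,z^m\bar g)$ has the same properties as $(v,g)$.

Let $(v_j,g_j)$, $1\le j\le k$, be all the pairs of both kinds, from all collars. Then $k\le CL^5$. By (19), each difference $\langle Mv_i,v_j\rangle-\langle g_i,g_j\rangle$ is negligible.

*The Gram matrix of the $g_j$.* Entries belonging to different collars are negligible, since the collars are disjoint. An entry belonging to one collar and to different kinds has, up to conjugation, the form $\int g\tilde gz^{-m}$. One integration by parts bounds it by $CLe^{-h}$.

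It remains to consider the block for one collar and one kind. The substitution $\xi=\ln(N\zeta)$ turns it, up to conjugation, into the Gram matrix of some of the functions (12) with respect to the measure $d\xi/\big(2\pi(1+\zeta^2/4)\big)$. Since $r\le e^{-h}$, omitting the factor $1+\zeta^2/4$ changes each entry negligibly.

Consequently, for large $\nu$ and every $w=\sum_1^kc_jv_j$,

$$\langle Mw,w\rangle\ge c'(\eta)\sum|c_j|^2,\qquad\|Mw\|_2^2\le o(1)\sum|c_j|^2,$$

where $c'(\eta)>0$. Thus $\eta M-M^2$ is positive definite on a subspace of dimension $k$. Hence $M$ has at least $k$ eigenvalues in $(0,\eta)$, and (9) gives $\Delta\ge(1-\eta)^qk$. The number $k$ is twice the sum of the numbers (14). Since $\eta$ is arbitrary, Lemma 3 follows.

## 5 The lower estimate and the location of the nodes

The set $G_*$ may have many short components, which obstruct the choice of collars. We first remove them.

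**1. Removing short arcs.** The endpoints of $G_*$ divide the circle into arcs of two alternating types. Change the type of a shortest arc, thereby deleting its two endpoints, and repeat.

For $0\le u\le L/2$, let $G_u$ be the first set in this sequence for which all arcs have length at least $e^u/N$. Let $Z_u$ be its set of endpoints and $J(u)=\#Z_u$. The sets $Z_u$ decrease with $u$, and $J(u)\le CL^2$.

At most $CL^2$ arcs have been changed, each of length less than $e^u/N$. By Lemma 2 and (10), for large $\nu$,

$$N\mathcal E(G_u)\le L^3e^u,\qquad\big|N|G_u|-n\big|\le L^3e^u. \tag{20}$$

In particular, both $G_u$ and its complement have measure at least $\nu/(2N)$.

**Lemma 4** *For fixed $0<\delta<\frac12$ and large $\nu$, one has $J(\delta L)\le C\delta^{-2}$.*

To prove this, let $0\le u<u'\le L/2$ with $u'-u\ge2L^{3/4}$, and suppose that $J(u)\le\frac32J(u')$. The arcs of radius $e^{u'-1}/N$ about the points $y\in Z_{u'}$ are disjoint. At most half of them contain a point of $Z_u\setminus Z_{u'}$. Each of the others gives a collar $(y,u,u'-1)$ of $G_u$. By Lemma 3,

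$$L^2\ge\Delta\ge c\,J(u')(u'-u)^2 .$$

Hence there is a constant $A$ such that

$$J(u)>\tfrac32J(u')\quad\text{whenever}\quad u:=u'-AL\,J(u')^{-1/2}-2L^{3/4}\ge0 .$$

Iterate the step $u'\mapsto u$, starting from $\delta L$. Since $2\le J\le CL^2$, the iteration reaches a negative number after $O(\ln L)$ steps. Therefore

$$\delta L\le AL\,J(\delta L)^{-1/2}\sum_{i\ge0}(2/3)^{i/2}+O(L^{3/4}\ln L),$$

which proves Lemma 4.

**2. Proof of Theorem 2.** Fix $\delta$ and $\eta$, and put $u=\delta L$. Delete from $[u,L]$ the open intervals of radius $2$ about all the numbers $\ln(N\operatorname{dist}(y,y'))$, where $y,y'$ are distinct points of $Z_u$. Of the remaining intervals, discard those shorter than $L^{3/4}$, and call the others *regular*. By Lemma 4, the regular intervals cover $[u,L]$ up to a set of length $o(L)$.

Let $[a,b]$ be regular. Any two points of $Z_u$ are at distance at most $e^{a-2}/N$ or at least $e^{b+2}/N$. Thus $Z_u$ splits into clusters. Choose a point $y$ in each cluster of odd cardinality. Then $(y,a,b)$ is a collar of $G_u$.

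All the collars obtained in this way are pairwise disjoint. For a single regular interval this is clear. For two regular intervals $[a,b]$ and $[a',b']$ with $b<a'$, we have $b\le a'-4$. The collar $(y,a,b)$ lies within $e^b/N$ of $y$, while $\operatorname{dist}(y,y')$ is at most $e^{a'-2}/N$ or at least $e^{b'+2}/N$. So it misses the collar $(y',a',b')$.

For each regular interval, the number of odd clusters is even. It is not zero. Otherwise $G_u$ or its complement would have measure at most $C(\delta)e^a/N=o(\nu/N)$, since $a\le L-L^{3/4}$. So there are at least two odd clusters, and Lemma 3 gives

$$\Delta\ge\frac{1-\eta}{4\pi^2}\Big(2\int_u^L(t-u)\,dt-o(L^2)\Big)=\frac{1-\eta}{4\pi^2}\big((1-\delta)^2-o(1)\big)L^2. \tag{21}$$

Since $\delta$ and $\eta$ are arbitrary, this and Lemma 1 prove Theorem 2.

**3. Proof of Theorem 3.** We may assume $\varepsilon<\frac12$. Take $\delta$ and $\eta$ small compared with $\varepsilon^2$.

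Suppose that every regular interval meeting $[\varepsilon L/4,\varepsilon L/2]$ has at least four odd clusters. Then $(1-\delta)^2$ in (21) can be replaced by

$$(1-\delta)^2+(\varepsilon/2-\delta)^2-(\varepsilon/4-\delta)^2,$$

which contradicts Lemma 1.

So some regular interval with $a\le\varepsilon L/2$ has exactly two odd clusters. Then $G_u$ differs from one arc by a set of measure at most $C(\delta)\nu^{\varepsilon/2}/N$. Adjusting the length of this arc, and using (20) and (10), we obtain an arc $\Gamma$ with

$$|\Gamma|=n/N,\qquad N\int_\Gamma\sigma^q=o(\nu^\varepsilon). \tag{22}$$

It remains to count the nodes, which we do by Landau's trace method [10]. For a positive measure $\gamma$, define an operator $A_\gamma$ on $\mathcal P$ by $\langle A_\gamma v,v\rangle=\gamma(|v|^2)$. A function is identified with the measure of which it is the density. Then $\operatorname{tr}A_\gamma=N\gamma(\mathbb T)$ and

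$$\operatorname{tr}(A_\gamma A_{\gamma'})=\iint\frac{\sin^2\frac{N(\vartheta-\varphi)}2}{\sin^2\frac{\vartheta-\varphi}2}\,d\gamma(\vartheta)\,d\gamma'(\varphi).$$

The measure $\kappa=\mu+\sigma$ satisfies $A_\kappa=1$ and (8). Let $I\subset\Gamma$ be an arc. Suppose $\gamma$ is the restriction to $I$, and $\gamma'$ the restriction to $\mathbb T\setminus I$, of either $\kappa$ or normalized Lebesgue measure. Summing over cells of length $1/N$ bounds the double integral by $C\ln(2+N|I|)\le C\ln n$.

Put $A=A_{\kappa|_I}$ and $A_0=A_{1_I}$. Since $A-A_0=A(1-A_0)-(1-A)A_0$, we get

$$\big|\operatorname{tr}A-N|I|\big|+\operatorname{tr}A(1-A)\le C\ln n .$$

As $0\le A\le1$, this operator has at least $N|I|-C\ln n$ eigenvalues greater than $\frac34$.

On the other hand, $\sigma\le\frac14+4^{q-1}\sigma^q$, so

$$A\le A_{\mu|_I}+\tfrac14+4^{q-1}A_{\sigma^q1_I}.$$

The rank of the first term is the number $n(I)$ of nodes in $I$. By (22), the last term has $o(\nu^\varepsilon)$ eigenvalues greater than $\frac12$. Therefore

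$$n(I)\ge N|I|-C\ln n-o(\nu^\varepsilon).$$

For an arbitrary arc $I$, apply this bound to the at most two components of $I\cap\Gamma$. This gives the required lower estimate for $n(I)$. Applying that estimate to $\mathbb T\setminus I$ gives the upper one, since $N|\Gamma|=n$. Theorem 3 is proved.

## 6 Ridge approximation and exponential sums

In this section $p=2$.

**1. Proof of Corollary 1.** The functions $f_m=\pi^{-1/2}l_m(|\mathbf x|^2)$ form an orthonormal basis of the radial functions in $L^2(\mathbb B^2)$. For $f=\sum c_mf_m$, one has $\mathcal{PA}_k(f)^2=\sum_{2m>k}c_m^2$.

We use Oskolkov's duality relation [1, Lemma 1 and formulas (18), (21)] in the following form. Let $R=\sum_1^nF_j(\mathbf x\cdot\boldsymbol\xi_j)$, where $F_j=\sum_k\hat F_j(k)u_k$, and let $\varphi_j$ be the polar angle of $\boldsymbol\xi_j$. The component of $R$ in the space of orthogonal polynomials of degree $k$ on the disc is $R_k=\sum_j\hat F_j(k)u_k(\mathbf x\cdot\boldsymbol\xi_j)$. If $c_m\ne0$, then

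$$\|c_mf_m-R_{2m}\|=|c_m|\operatorname{err}(\mu_m).$$

Here $\mu_m$ is the formula on $\mathcal T_m$ with nodes $2\varphi_j$, whose weights are the $\hat F_j(2m)/c_m$ multiplied by a nonzero number depending only on $m$.

It follows that

$$\mathcal{NRA}_n(f)^2\ge\sum_mc_m^2\,\mathcal Q_2(m,n)^2,$$

with equality for $f=f_m$. Since $\mathcal Q_2(m,n)$ is nondecreasing in $m$, we obtain $c(n,k)=\mathcal Q_2(\lfloor k/2\rfloor+1,n)$.

For $k=3n$ we have $N=\lfloor3n/2\rfloor+2$. Theorem 2 gives $c(n,3n)^2>\frac13$ for all $n$, as well as the stated asymptotics.

Finally, $R$ is a best approximation of $f_m$ exactly when $\mu_m$ is optimal and $R=R_{2m}$. The remaining assertions follow from Theorem 1.

**2. Proof of Corollary 2.** To a formula $\mu$ attach the sum $f(t)=\sum w_je^{iN\vartheta_jt}$. By Parseval's identity,

$$\operatorname{err}(\mu)^2=1-2\operatorname{Re}f(0)+\sum_{|k|\le m}|f(k/N)|^2 .$$

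Allowing complex weights does not lower the infimum, since passing to their real parts does not increase the error. Optimizing a common factor of the weights, we find

$$n-\Delta_2(m,n)=\sup_f\frac{|f(0)|^2}{N^{-1}\sum_{|k|\le m}|f(k/N)|^2}, \tag{23}$$

where $f$ ranges over the sums in Corollary 2 with $f(0)\ne0$. Fix $f$ and let $m\to\infty$. This gives $\mathcal B_n\le\liminf_m(n-\Delta_2(m,n))$, and Theorem 2 yields the upper estimate.

Conversely, take the formulas of Lemma 1 on arcs centred at $0$, and normalize the attached sums by $f(0)=1$. For large $n$ and $m\ge2n$, their quotients in (23) are at least $n-\ln^2n/4\pi^2-C\ln n$. Their coefficients are positive and their frequencies lie in $[-\pi n,\pi n]$. Hence $|f|\le1$, $|f'|\le\pi n$ and $\int_{-1}^1|f|^2dt\ge c/n$. The Riemann sums in (23) therefore differ from the integrals by a relative error that tends to $0$ as $m\to\infty$. This proves the lower estimate.

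## 7 Comments and open problems

**1.** The restriction $p<\infty$ is essential. Testing with the polynomial $\rho$ of Section 4, built from the polynomials vanishing at the given nodes, yields $\mathcal Q_\infty(m,n)\ge s/N$. Equality is attained by deleting *any* $s$ terms of the rectangle rule with $N$ nodes. So for $p=\infty$ there is no logarithmic term, and the optimal nodes need not gather on an arc.

**2.** For $n=m$ the polynomial $W$ is constant, and Section 2 gives $\mathcal Q_p(m,m)=\min_\Theta\|\Omega_\Theta\|_1/\|\Omega_\Theta\|_p$. For $m=p=2$, this amounts to maximizing $\|a+\cos\vartheta\|_4^4/\|a+\cos\vartheta\|_2^4$ over $|a|\le1$. The maximum is $15/7$, attained at $a^2=3/8$, in agreement with [1, Lemma 4].

**3.** Theorem 3 allows a few exceptional nodes. We do not know whether the gap is entirely free of nodes, or whether the optimal formula is unique up to rotation. The remainder in Lemma 1 is $O(\ln\nu)$, and it would be interesting to obtain the same remainder from below.

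**4.** For a general radial function, one set of directions has to serve many degrees $m$ at once. Conditions such as $\lambda(TK_y)=0$ then hold only after summation over $m$, and the argument of Section 2 does not apply. We leave open whether every radial function has a best approximation by $n$ planar waves.
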